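# Sharp Convergence Rates for Convex Clustering via Algorithmic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARP algorithm of Weylandt, Nagorski and Allen approximates the convex clustering path using one ADMM step per regularization level. Their main theorem asserts Hausdorff convergence as the step-size $t$ tends to $1$ and the initial level $\epsilon$ tends to $0$, and they ask for optimal rates. We determine the worst-case rate of CARP. For the $\ell_2$ fusion penalty on a weight graph with $\beta$ independent cycles, the error is $O(\epsilon+(t-1)^{\alpha})$ uniformly along the path, where $\alpha=1/(3-2^{1-\beta})$. For every $\beta$, a fixed data set in the plane attains this exponent. The exponents are therefore $1,\frac12,\frac25,\frac4{11},\dots$, decreasing to $\frac13$, and the linear estimate in the original proof fails already with one cycle. We also find the sharp exponent for every $\ell_q$ penalty, give an explicit bound that does not involve the data, and identify the limit of the dual iterates. Finally, tuning the ADMM parameter to the step-size gives exponent $\frac12$ on every graph at the same cost per iteration.

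*Keywords*: Convex Clustering, Algorithmic Regularization, ADMM, Regularization Paths, Convergence Rates

## 1 Introduction

Convex clustering assigns a centroid to each observation and penalizes differences between centroids (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). An analyst usually wants the solutions at all penalty levels, and computing them one by one is expensive. Weylandt, Nagorski and Allen (2020), henceforth WNA, proposed to take a single step of the Alternating Direction Method of Multipliers (ADMM) at each level and then multiply the level by $t>1$. They call this principle algorithmic regularization, and the resulting method CARP.

Theorem 1 of WNA states that the primal and dual CARP paths converge to the exact paths in the Hausdorff metric. Its statement has no rate, and WNA list optimal rates as an open problem. Its proof passes through an estimate of order $\epsilon+(t-1)$, derived from the claim that ADMM contracts by a factor that is uniform along the path. We show that this estimate is false for the $\ell_2$ penalty, so even the qualitative statement needs another argument.

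Our main contribution is a replacement for that theorem with matching upper and lower bounds. The exponent depends on the fusion norm and on the number of independent cycles in the weight graph. The upper bound holds for all data and weights, and it compares each iterate with the exact solution at the same penalty level. It does not require unique dual solutions, strict complementarity or an agglomerative path. The analysis also suggests a change to one parameter of CARP which improves its worst-case rate.

Section 2 introduces the problem and its dual. Section 3 states the upper and lower bounds and discusses earlier work. Section 4 treats the tuned algorithm, and Section 5 lists remaining questions. Complete proofs are in the Supplementary Materials, which follow the references.

## 2 Convex Clustering and Its Dual

### 2.1 Convex Clustering

Let $X\in\mathbb R^{n\times p}$ hold the observations in its rows. The pairs with positive weight $w_e$ form the edge set $\mathcal E$ of the weight graph. Orient the edges arbitrarily, and let $D$ be the incidence matrix, with $+1$ at the start of each edge and $-1$ at its end. For $1\le q\le\infty$, the convex clustering solution is

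$$\hat U_\lambda=\arg\min_U\ \tfrac12\|X-U\|^2+\lambda P(DU),\qquad P(V)=\sum_{e\in\mathcal E}w_e\|V_{e\cdot}\|_q. \tag{1}$$

Unmarked norms are Frobenius norms, except that linear maps such as $D$ carry the operator norm. We assume $DX\ne0$, since otherwise the path is constant. From some finite level $\lambda_{\max}>0$ onward, $\hat U_\lambda$ equals the projection $\bar X$ of $X$ onto $\ker D$.

### 2.2 Dual Solutions and Cycles in the Weight Graph

Let $q^*$ be the exponent conjugate to $q$, and put

$$\mathcal B=\{Z:\|Z_{e\cdot}\|_{q^*}\le w_e\text{ for all }e\},\qquad R=\max_{Z\in\mathcal B}\|Z\|.$$

Then $P$ is the support function of $\mathcal B$ and is $R$-Lipschitz. For $q=2$ we have $R=\|w\|_2$. A matrix $U$ solves (1) if and only if

$$U=X-D^TZ\quad\text{and}\quad\langle Z,DU\rangle=\lambda P(DU)\quad\text{for some }Z\in\lambda\mathcal B. \tag{2}$$

The set of dual solutions is $\mathcal Z_\lambda=\{Z\in\lambda\mathcal B:D^TZ=X-\hat U_\lambda\}$. Its elements are $\mathbb R^p$-valued flows with prescribed divergence and edge capacities $\lambda w_e$.

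Two dual solutions differ by a circulation, that is, an element of $\ker D^T$. This space has dimension $p\beta$, where

$$\beta=|\mathcal E|-n+\#\{\text{connected components}\}$$

is the *cycle rank* of the graph. When $\beta\ge1$, any statement about the dual path must therefore choose an element of each $\mathcal Z_\lambda$.

Our rates are expressed through $\kappa=\max(2,q^*)$ and

$$\theta=\begin{cases}1,&q\in\{1,\infty\}\text{ or }p=1,\\ \kappa^{-\beta},&\text{otherwise,}\end{cases}\qquad\qquad\alpha=\frac1{3-2\theta}. \tag{3}$$

## 3 Convergence Rates for CARP

We state CARP with a general ADMM parameter $\rho>0$. The main text of WNA uses $\rho=1$.

> **Algorithm 1 (CARP).** Set $U^{(0)}=X$, $V^{(0)}=DX$, $Z^{(0)}=0$ and $\gamma_0=0$. For $k=1,2,\dots$, put $\gamma_k=\epsilon t^{k-1}$ and compute
>
> (i) $U^{(k)}=(I+\rho D^TD)^{-1}\big(X+\rho D^T(V^{(k-1)}-Z^{(k-1)})\big)$,
>
> (ii) $V^{(k)}=\operatorname{prox}_{\gamma_kP/\rho}\big(DU^{(k)}+Z^{(k-1)}\big)$,
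>
> (iii) $Z^{(k)}=Z^{(k-1)}+DU^{(k)}-V^{(k)}$.
>
> Stop at the first index $k^*$ with $V^{(k^*)}=0$.

The pseudocode of WNA sets $Z^{(0)}=DX$, whereas their proof starts from the exact solution at $\lambda=0$, which has $Z^{(0)}=0$. We follow the proof, and the distinction matters. For a three-point chain with unit weights, $\rho=1$ and $X=(0,1,3)^T$, the printed initialization gives $U^{(1)}=(\frac58,\frac54,\frac{17}8)^T$ for all $t$ and $\epsilon$. Every point of the exact path has $U_2=1$ or $U_1=U_2$, so this iterate stays a fixed distance from the path.

Below, $d_H$ is the Hausdorff distance, $k$ ranges over $0,\dots,k^*$, and $\lambda$ ranges over $[0,\infty)$.

**Theorem 1.** *Fix $X,w,q,\rho$. There are a constant $C$ and a continuous dual path $\hat Z_\lambda\in\mathcal Z_\lambda$ with the following properties. For all $t\in(1,2]$ and $\epsilon\in(0,1]$, CARP stops, and with $\omega=\epsilon+(t-1)^\alpha$,*

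$$\max_k\|U^{(k)}-\hat U_{\gamma_k}\|+d_H\big(\{U^{(k)}\},\{\hat U_\lambda\}\big)\le C\omega, \tag{4}$$

$$\max_k\operatorname{dist}\big(\rho Z^{(k)},\mathcal Z_{\gamma_k}\big)\le C\omega^\theta, \tag{5}$$

$$\max_k\|\rho Z^{(k)}-\hat Z_{\gamma_k}\|+d_H\big(\{\rho Z^{(k)}\},\{\hat Z_\lambda\}\big)\le C\omega^{\theta/2}. \tag{6}$$

*Moreover, for every $X$ and every $k$,*

$$\|U^{(k)}-\hat U_{\gamma_k}\|\le35\,(1+\rho\|D\|^2)^2\rho^{-1/2}R\,\big(\epsilon+\gamma_k(t-1)^{1/3}\big). \tag{7}$$

*Bounds (4)–(6) also hold for any strictly increasing, unbounded schedule with $\gamma_1=\epsilon$ and later increments at most $h\le1$, with $\omega=\epsilon+h^\alpha$.*

The path $\hat Z_\lambda$ does not depend on $\rho$ or on the schedule. To obtain it, start from $0$, project successively onto the sets $\mathcal Z_\lambda$ along a grid, and pass to the limit as the grid is refined. This is the *sweeping process* of Moreau (1977) for these sets.

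The last sentence of the theorem covers adaptively chosen steps, such as those produced by back-tracking. With equally spaced levels, it gives error $O(N^{-\alpha})$ in $N$ iterations. When $\theta=1$ this is optimal for any method that returns $N$ points, since they cannot approximate a nonconstant curve to within $o(1/N)$.

The proof, in Section B, has three main parts. First, a combination of the dual objective error and the ADMM residual can increase only in proportion to the change in the level. Second, over a window of $N$ steps of size $h$, this quantity falls to order $d/\sqrt N+Nh$, where $d$ is the distance to a primal-dual solution at the start of the window. Third, an error of size $\eta$ leaves $d$ of order at most $\eta^\theta$. Taking $Nh$ of order $\eta$ leads to $\eta^{3-2\theta}\asymp h$, which explains (3).

The next result shows that the loss caused by cycles is real.

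**Theorem 2.** *Let $1<q<\infty$, $\beta\ge1$ and $\rho>0$. There are a data set of at most $3\beta+6$ points in $\mathbb R^2$, a connected weight graph of cycle rank $\beta$, and $c>0$ such that, for all sufficiently small $\epsilon$ and $t-1$,*

$$d_H\big(\{U^{(k)}\},\{\hat U_\lambda\}\big)\ge c(t-1)^\alpha,\qquad\max_k\operatorname{dist}\big(\rho Z^{(k)},\mathcal Z_{\gamma_k}\big)\ge c(t-1)^{\alpha\theta}.$$

*When $\theta=1$, the first inequality holds on every instance, with a constant depending on the instance.*

The data in Theorem 2 do not depend on $t$ or $\epsilon$. Together, the theorems give the exact worst-case exponents in Table 1.

| Fusion norm | $\beta=0$ | $\beta=1$ | $\beta=2$ | $\beta=3$ | $\beta\to\infty$ |
|---|---|---|---|---|---|
| $\ell_1$ or $\ell_\infty$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $\ell_q$, $2\le q<\infty$ | $1$ | $1/2$ | $2/5$ | $4/11$ | $1/3$ |
| $\ell_{3/2}$ | $1$ | $3/7$ | $9/25$ | $27/79$ | $1/3$ |

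*Table 1: Worst-case exponent of $t-1$ in the primal Hausdorff error of CARP.*

The examples contain a cluster whose edges reach their capacities at $\lambda=1$. At level $1-\mu$, the dual solutions form a thin needle of length about $\mu^\theta$. CARP stays near one end of the needle and cannot move fast enough to follow its final collapse. Section C makes this precise.

### 3.1 Related Work

Chi and Lange (2015) applied ADMM to (1), and one-step ADMM paths go back to Hu, Chi and Allen (2016). The theorem of WNA is the closest earlier result. We know of no earlier lower bound for CARP.

CARP is also a method for time-varying optimization. Simonetto (2017) assumes a bound on the motion of a selection of fixed points. He obtains tracking error linear in that bound for contractions, and time-averaged residual bounds for averaged operators. Kamijima, Marumo and Takeda (2026) study time-varying proximal gradient without strong convexity. They prove a tight objective gap of the order of the square root of the variation per round, balancing progress against drift over a window as we do. A gap of order $h^{1/2}$ would correspond here to a centroid error of order $h^{1/4}$. We obtain better exponents because the change of level enters Lemma 1 quadratically.

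Several of our tools have precedents. The Douglas–Rachford form of ADMM is classical (Lions and Mercier, 1979; Eckstein and Bertsekas, 1992). For a fixed problem, Davis and Yin (2017) use a monotone combination of objective error and successive differences, under a step-size restriction that would exclude $\rho=1$ here. Error bounds for (1) at a fixed level were studied by Ho, Lin and Jordan (2019). Exponents of the form $2^{-d}$, and chains of quadratic constraints attaining them, are familiar from Wang and Pang (1994) and Sturm (2000). We need a version that is uniform in $\lambda$, and our examples realize such a chain by edge capacities. Lemma 5 is a convex instance of the finite-length principle of Daniilidis and Drusvyatskiy (2017), for which we include a direct proof.

## 4 Faster Convergence by Tuning the ADMM Parameter

The slow rates in Theorem 2 come from slow motion of the dual variable. Increasing $\rho$ speeds up that motion but makes the centroids lag. Large dual steps are a known source of acceleration under strong convexity (Chambolle and Pock, 2011). Along a path, the two effects combine as follows.

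**Theorem 3.** *Fix $X,w,q$. There is a constant $C$ such that, for all $\rho\ge1$, $t\in(1,2]$ and $\epsilon\in(0,1]$,*

$$\max_k\|U^{(k)}-\hat U_{\gamma_k}\|+d_H\big(\{U^{(k)}\},\{\hat U_\lambda\}\big)\le C\big(\epsilon+\rho(t-1)+\rho^{-1}\big).$$

*In particular, $\rho=(t-1)^{-1/2}$ gives error $O(\epsilon+\sqrt{t-1})$ on every graph.*

For $q=2$ and $\beta\ge2$, this improves on the worst-case rate of every fixed $\rho$. Since $\rho$ stays constant during a run, one Cholesky factorization still suffices.

## 5 Discussion

We have determined the worst-case path-wise exponent of CARP for every $\ell_q$ penalty and every cycle rank. Polyhedral penalties and forests give the linear rate. For other penalties, each additional cycle lowers the worst-case exponent, which always exceeds $1/3$.

The proofs of (7) and Theorem 3 use only that $D$ is linear and $P$ is a norm. They therefore apply to total variation denoising and trend filtering. They also apply to convex bi-clustering when ADMM is run on the stacked row and column differences, but they do not cover the Dykstra-based CBASS algorithm of WNA.

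We do not claim that the exponent in (6), or the exponent $1/2$ in Theorem 3, is optimal. Theorem 2 concerns particular graphs and data, and other instances may converge faster. In particular, the sharp exponent for agglomerative paths remains open.

---

# Supplementary Materials

## A Operator Splitting Form of CARP

We treat the matrices $X,U,V,Z$ as vectors and write them in lower case. Replacing $(D,V,Z,w)$ by $(\sqrt\rho D,\sqrt\rho V,\sqrt\rho Z,w/\sqrt\rho)$ preserves (1) and the primal iterates, and reduces Algorithm 1 to $\rho=1$. We work in these units. Put $L=1+\|D\|^2$, and let $\sigma_{\min}$ be the least positive singular value of $D$.

**One step.** Write $\Pi$ for Euclidean projection. Given $s$ and $\gamma\ge0$, define

$$z=\Pi_{\gamma\mathcal B}s,\qquad v=s-z,\qquad u^+=(I+D^TD)^{-1}\big(x+D^T(v-z)\big),$$

$$s^+=T_\gamma s=Du^++z,\qquad r=s^+-s.$$

Then $v=\operatorname{prox}_{\gamma P}s$ and

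$$\langle z,v\rangle=\gamma P(v),\qquad Du^+=v+r,\qquad u^+=x-D^T(z+r). \tag{A1}$$

With $s_k=v_k+z_k$, CARP is the recursion $s_{k+1}=T_{\gamma_k}s_k$, and $s_0=s_1=Dx$. We write $r_k=s_{k+1}-s_k$.

By (2), every point $\hat s=D\hat u_\lambda+\hat z$ of

$$\mathcal S_\lambda=D\hat u_\lambda+\mathcal Z_\lambda$$

is fixed by $T_\lambda$, with $(z,v,u^+)=(\hat z,D\hat u_\lambda,\hat u_\lambda)$. The sets $\mathcal S_\lambda$ are compact and convex, and they increase with $\lambda$ for $\lambda\ge\lambda_{\max}$.

For two inputs $(s,\gamma)$ and $(s',\gamma')$, let $\Delta$ denote the difference of corresponding quantities. Put $G=\gamma P(v')-\langle z,v'\rangle\ge0$. Since $\langle z',v\rangle\le\gamma'P(v)$,

$$\langle\Delta v,\Delta z\rangle\ge G+\Delta\gamma\,\big(P(v)-P(v')\big)\ge G-R|\Delta\gamma|\,\|\Delta v\|. \tag{A2}$$

**The exact path.** At two fixed points, $\langle\Delta v,\Delta z\rangle=-\|\Delta\hat u\|^2$. Hence (A2) gives

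$$\|\hat u_\lambda-\hat u_{\lambda'}\|\le\|D\|R\,|\lambda-\lambda'|. \tag{A3}$$

By (2), the optimal value of (1) is $\frac12\|x\|^2-\frac12\|\hat u_\lambda\|^2$. Evaluating the objective at $\hat u_{\lambda'}$ shows that, for all $\lambda,\lambda'\ge0$,

$$\|\hat u_{\lambda'}\|^2-\|\hat u_\lambda\|^2\le2(\lambda-\lambda')P(D\hat u_{\lambda'}). \tag{A4}$$

In particular, $\|\hat u_\lambda\|$ is nonincreasing. Since $\hat u_\lambda-\bar x\perp\ker D$,

$$\|\hat u_\lambda-\bar x\|\le\|\hat u_{\lambda'}-\bar x\|\le\|D\hat u_{\lambda'}\|/\sigma_{\min}\qquad(\lambda\ge\lambda'). \tag{A5}$$

**Boundedness and termination.** Let $Q=D(I+D^TD)^{-1}D^T$, so that $0\preceq Q\preceq(1-1/L)I$. Direct calculation gives

$$s_{k+1}-Dx=Q(s_k-Dx)+(I-2Q)z_k,\qquad\hat s-Dx=(I-DD^T)\hat z.$$

It follows, by induction in the first case, that

$$\|s_{k+1}-Dx\|\le LR\gamma_k,\qquad\|\hat s-Dx\|\le LR\lambda\quad(\hat s\in\mathcal S_\lambda). \tag{A6}$$

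Each $T_\gamma$ is nonexpansive, by Lemma 1 below. Once $\gamma_k\ge\lambda_{\max}$, the distance from $s_k$ to a given point of $\mathcal S_{\lambda_{\max}}$ therefore cannot increase. Thus $\|s_k-Dx\|\le3LR\lambda_{\max}$ for all $k$.

Since $\mathcal B$ is a neighborhood of $0$, there is $\Gamma\ge\lambda_{\max}$, independent of the schedule, such that all $s_k$ lie in $\Gamma\mathcal B$. CARP stops no later than the first level $\gamma_k\ge\Gamma$.

## B Proof of Theorem 1

We use five lemmas. Lemmas 1–3 control the iteration for any nondecreasing schedule. Lemmas 4 and 5 describe the solution sets.

**Lemma 1 (Comparison of Two Steps).** *For any two inputs, $\|\Delta v\|^2\le L(\|\Delta r\|^2+\|\Delta u^+\|^2)$ and*

$$\|\Delta s^+\|^2+\tfrac12\big(\|\Delta r\|^2+\|\Delta u^+\|^2\big)+2G\le\|\Delta s\|^2+2LR^2(\Delta\gamma)^2.$$

*Proof.* The first claim follows from $\Delta v=D\Delta u^+-\Delta r$ and Cauchy–Schwarz. By (A1),

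$$\langle\Delta r,\Delta s^+\rangle=\langle\Delta r+\Delta z,D\Delta u^+\rangle-\langle\Delta v,\Delta z\rangle=-\|\Delta u^+\|^2-\langle\Delta v,\Delta z\rangle.$$

Expanding $\Delta s=\Delta s^+-\Delta r$ now gives

$$\|\Delta s\|^2=\|\Delta s^+\|^2+\|\Delta r\|^2+2\|\Delta u^+\|^2+2\langle\Delta v,\Delta z\rangle.$$

By (A2), the last term is at least $2G-\|\Delta v\|^2/(2L)-2LR^2(\Delta\gamma)^2$. Apply the first claim. ∎

Write $h_k=\gamma_{k+1}-\gamma_k$. For consecutive iterates, Lemma 1 gives

$$\|r_{k+1}\|^2+\frac{\|v_{k+1}-v_k\|^2}{2L}\le\|r_k\|^2+2LR^2h_k^2. \tag{B1}$$

Since $r_k=(v_{k+1}-v_k)+(z_{k+1}-z_k)$, inequality (A2) also gives

$$\|v_{k+1}-v_k\|\le\|r_k\|+Rh_k. \tag{B2}$$

We measure error by

$$g_k=x-D^Tz_k,\qquad E_k^2=\|g_k\|^2-\|\hat u_{\gamma_k}\|^2,\qquad\Psi_k^2=E_k^2+4L^2\|r_k\|^2.$$

For every $\lambda$, (2) implies

$$\|g_k\|^2-\|\hat u_\lambda\|^2=\|g_k-\hat u_\lambda\|^2+2\big[\lambda P(D\hat u_\lambda)-\langle z_k,D\hat u_\lambda\rangle\big]. \tag{B3}$$

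At $\lambda=\gamma_k$ the bracket is nonnegative, so $E_k$ is well defined and $\|g_k-\hat u_{\gamma_k}\|\le E_k$. Using $u_{k+1}=g_k-D^Tr_k$ and $v_k=Dg_k-(I+DD^T)r_k$, we obtain

$$\|u_{k+1}-\hat u_{\gamma_k}\|\le2\Psi_k,\qquad\|v_k-D\hat u_{\gamma_k}\|\le\|D\|E_k+L\|r_k\|\le\sqrt L\,\Psi_k. \tag{B4}$$

**Lemma 2 (Almost Monotone Error).** *Let $M=4L^{3/2}R$. Then $\Psi_0=0$ and*

$$\Psi_{k+1}^2+\|r_k\|^2\le(\Psi_k+Mh_k)^2.$$

*Proof.* The initial state is exact at level $0$, so $\Psi_0=0$. Let $\Delta v=v_{k+1}-v_k$ and $\Delta z=z_{k+1}-z_k=Du_{k+1}-v_{k+1}$. We have

$$\langle v_{k+1},\Delta z\rangle\ge h_kP(v_{k+1}),\qquad g_{k+1}-u_{k+1}=D^T\Delta v.$$

Consequently

$$\begin{aligned}2\|\Delta z\|^2+2h_kP(v_{k+1})&\le2\langle u_{k+1},g_k-g_{k+1}\rangle\\&=\|g_k\|^2-\|g_{k+1}\|^2+\|D^T\Delta v\|^2-\|g_k-u_{k+1}\|^2.\end{aligned}$$

Combine this with (A4) for $(\lambda',\lambda)=(\gamma_k,\gamma_{k+1})$ and with $\|r_k\|^2\le2\|\Delta z\|^2+2\|\Delta v\|^2$. This gives

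$$E_{k+1}^2+\|r_k\|^2\le E_k^2+2L\|\Delta v\|^2+2Rh_k\|v_{k+1}-D\hat u_{\gamma_k}\|.$$

By (B2), (B4) and Cauchy–Schwarz, the last norm is at most

$$\|D\|E_k+2L\|r_k\|+Rh_k\le\sqrt L\,\Psi_k+Rh_k.$$

Adding $4L^2$ times (B1) cancels the term $2L\|\Delta v\|^2$ and leaves

$$\Psi_{k+1}^2+\|r_k\|^2\le\Psi_k^2+2\sqrt L\,Rh_k\Psi_k+10L^3R^2h_k^2\le(\Psi_k+Mh_k)^2.\qquad∎$$

**Lemma 3 (Progress over a Window).** *For $0\le j\le K$,*

$$\Psi_K\le\frac{4L\operatorname{dist}(s_j,\mathcal S_{\gamma_K})}{\sqrt{K-j+1}}+9L^{3/2}R(\gamma_K-\gamma_j).$$

*Proof.* Let $\hat s$ be the projection of $s_j$ onto $\mathcal S_{\gamma_K}$, and let $\hat u=\hat u_{\gamma_K}$. Put

$$G_k=\gamma_kP(D\hat u)-\langle z_k,D\hat u\rangle,\qquad J_k=\tfrac12\big(\|r_k\|^2+\|u_{k+1}-\hat u\|^2\big)+2G_k.$$

Apply Lemma 1 to $(s_k,\gamma_k)$ and $(\hat s,\gamma_K)$, and sum over $j\le k\le K$. Some index $k$ in this range satisfies

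$$J_k\le\frac{\|s_j-\hat s\|^2}{K-j+1}+2LR^2(\gamma_K-\gamma_j)^2.$$

Add (B3) at $\lambda=\gamma_K$ to (A4) at $(\lambda',\lambda)=(\gamma_K,\gamma_k)$. The terms linear in $\gamma_K-\gamma_k$ cancel, so

$$E_k^2\le\|g_k-\hat u\|^2+2G_k\le2LJ_k,$$

where we used $g_k=u_{k+1}+D^Tr_k$. Hence $\Psi_k^2\le10L^2J_k$. Finally, Lemma 2 gives $\Psi_K\le\Psi_k+M(\gamma_K-\gamma_j)$. ∎

The next lemma uses the uniform convexity of $\ell_{q^*}$ for $1<q<\infty$ (Clarkson, 1936; Hanner, 1956). There is $C=C(q,p)$ such that, for $\varrho>0$,

$$\|a\|_{q^*},\|b\|_{q^*}\le\varrho\quad\Longrightarrow\quad\Big\|\frac{a+b}2\Big\|_{q^*}\le\varrho-C^{-1}\varrho^{1-\kappa}\|a-b\|^\kappa. \tag{B5}$$

In the rest of this section, $C$ may depend on the instance and on $\rho$, but not on the schedule.

**Lemma 4 (Error Bound along the Path).** *For $0\le\lambda\le\Gamma+1$ and $z\in\lambda\mathcal B$,*

$$\operatorname{dist}(z,\mathcal Z_\lambda)\le C\|x-D^Tz-\hat u_\lambda\|^\theta.$$

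*Proof.* If $q\in\{1,\infty\}$ or $p=1$, then $\mathcal B$ is a polytope. The claim is then Hoffman's (1952) bound: the distance to the solution set of a consistent linear system is at most a constant times the violation, with a constant independent of the right-hand side.

Otherwise, take $z,z'\in\mathcal B$. Let $z''$ be the point of $\mathcal B$ nearest to $z$ subject to $D^Tz''=D^Tz'$. Put $d=z-z''$ and $\zeta=\|D^Td\|$, and note that $\zeta$ is bounded. We prove $\|d\|\le C\zeta^\theta$ uniformly in $z,z'$. The lemma then follows by scaling, which introduces the bounded factor $\lambda^{1-\theta}$.

For $F\subseteq\mathcal E$, let $\mathcal C_F$ be the space of circulations vanishing on $F$. Its dimension is a multiple of $p$. Let $c$ be the projection of $d$ onto $\mathcal C_F$. As there are finitely many sets $F$, linear algebra gives

$$\|d-c\|\le C\Big(\zeta+\sum_{e\in F}\|d_e\|\Big).$$

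Start with $F=\emptyset$ and $i=0$. Suppose that $\|d_e\|\le C\zeta^{\kappa^{-i}}$ for all $e\in F$, so that $\|d-c\|\le C\zeta^{\kappa^{-i}}$. If $c=0$, we stop.

If $c\ne0$, then $z''+c/2$ has the required divergence and is strictly closer to $z$ than $z''$ is. It must therefore violate the capacity of some edge $e$, and necessarily $c_e\neq0$. By (B5),

$$w_e<\|z_e''+c_e/2\|_{q^*}\le\Big\|\frac{z_e+z_e''}2\Big\|_{q^*}+C\|d-c\|\le w_e-C^{-1}\|d_e\|^\kappa+C\|d-c\|.$$

Thus $\|d_e\|\le C\zeta^{\kappa^{-(i+1)}}$. Add $e$ to $F$ and increase $i$ by one. Since $c_e\ne0$, this lowers $\dim\mathcal C_F$ by at least $p$. The process therefore stops with $i\le\beta$, and then $\|d\|\le C\zeta^{\kappa^{-\beta}}$. ∎

For $\gamma_j\le\lambda\le\Gamma+1$ we have $z_j\in\lambda\mathcal B$, and $\Psi_j\le M\gamma_j$ is bounded. Lemma 4 and (B4) give

$$\operatorname{dist}(s_j,\mathcal S_\lambda)\le C\big(\Psi_j+\|\hat u_{\gamma_j}-\hat u_\lambda\|\big)^\theta. \tag{B6}$$

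**Lemma 5 (Finite Variation of the Solution Sets).** *The sums $\sum_id_H(\mathcal S_{\lambda_i},\mathcal S_{\lambda_{i+1}})$ are bounded over all partitions of $[0,\Gamma+1]$.*

*Proof.* Projecting a point of $\mathcal Z_{\lambda'}$ onto $\lambda\mathcal B$ moves it by at most $R|\lambda-\lambda'|$. Lemma 4 and (A3) therefore show that $\mathcal S_\lambda$ is continuous in $d_H$. Its support function $H(\lambda,\xi)$ is continuous, and uniformly Lipschitz in $\xi$.

The function $H$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use two standard facts (van den Dries, 1998). Definable families of nonempty sets admit definable selections. Definable functions of one variable are monotone and $C^1$ on each of finitely many intervals, off a finite set. In particular, the right derivative $\partial_\lambda^+H$ exists in $[-\infty,\infty]$, and bounded definable functions have integrable derivatives.

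For any definable curve $\xi(\lambda)$ in the unit ball, and all but finitely many $\lambda$,

$$|\partial_\lambda^+H(\lambda,\xi(\lambda))|\le\Big|\frac d{d\lambda}H(\lambda,\xi(\lambda))\Big|+C\|\xi'(\lambda)\|.$$

The left side is therefore integrable.

Put $\varphi(\lambda)=\sup_{\|\xi\|\le1}|\partial_\lambda^+H(\lambda,\xi)|$. If $\varphi=\infty$ on an interval $(a,b)$, we could select a curve making the left side at least $1/(\lambda-a)$, a contradiction. So $\varphi$ is finite off a finite set. Selecting a curve that achieves at least $\varphi/2$ shows that $\varphi$ is integrable.

Each $H(\cdot,\xi)$ is continuous, piecewise monotone and piecewise $C^1$, hence absolutely continuous. Thus

$$d_H(\mathcal S_a,\mathcal S_b)=\sup_{\|\xi\|\le1}|H(b,\xi)-H(a,\xi)|\le\int_a^b\varphi.\qquad∎$$

*Proof of Theorem 1.* We prove the explicit bound, then the sharp rate, and then the convergence of the dual path.

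**Step i.** Let $\delta=t-1$ and $N=\lceil\delta^{-2/3}\rceil$. If $K\ge N$, apply Lemma 3 with $j=K-N+1$. Here $\gamma_K-\gamma_j\le\delta^{1/3}\gamma_K$, and the distance in that lemma is at most $2LR\gamma_K$ by (A6). If $K<N$, use $\Psi_K\le M\gamma_K\le M(\epsilon+\delta^{1/3}\gamma_K)$. In both cases,

$$\Psi_K\le17L^2R(\epsilon+\delta^{1/3}\gamma_K).$$

By (B4) and (A3),

$$\|u_k-\hat u_{\gamma_k}\|\le2\Psi_{k-1}+\|D\|R(\gamma_k-\gamma_{k-1}). \tag{B7}$$

Since $\gamma_k-\gamma_{k-1}\le\epsilon+\delta\gamma_k$, undoing the rescaling gives (7).

**Step ii.** Until termination, the geometric schedule has $h_k\le\Gamma(t-1)$ for $k\ge1$. If $\Gamma(t-1)>1$, then (4)–(6) follow from boundedness. It therefore suffices to treat a schedule with $h_k\le h\le1$ for $1\le k<k^*$. All its levels lie in $[0,\Gamma+1]$.

Put $\eta=h^\alpha$ and $N=\lceil A\eta/h\rceil$, where $A\ge1$ is to be chosen. Since $h=\eta^{3-2\theta}\le\eta$,

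$$Nh\le2A\eta,\qquad N^{-1/2}\le A^{-1/2}\eta^{1-\theta}.$$

For $K>N$, Lemma 3, (B6) and (A3) give, with $C_1$ independent of $A$,

$$\begin{aligned}\Psi_K&\le C_1A^{-1/2}\eta^{1-\theta}(\Psi_{K-N}+2A\eta)^\theta+C_1A\eta\\&\le C_1A^{-1/2}(\Psi_{K-N}+2A\eta)+C_1A\eta.\end{aligned}$$

Choose $A=\max(1,4C_1^2)$. Then $\Psi_K\le\frac12\Psi_{K-N}+C\eta$. For $K\le N$ we have $\Psi_K\le M(\epsilon+2A\eta)$. Hence

$$\Psi_k\le M\epsilon\,2^{-\lfloor(k-1)/N\rfloor}+C\eta\le C\omega\qquad(1\le k\le k^*). \tag{B8}$$

With (B7), this bounds the first term in (4). With Lemma 4, it proves (5).

Every $\lambda\le\gamma_{k^*}$ is within $\epsilon+h$ of a level, so by (A3), $\hat u_\lambda$ is within $C\omega$ of an iterate. At termination $v_{k^*}=0$, so (B4) and (A5) give

$$\|\hat u_\lambda-\hat u_{\gamma_{k^*}}\|\le C\omega\qquad(\lambda\ge\gamma_{k^*}). \tag{B9}$$

This completes (4).

**Step iii.** Define a step function on $[0,\Gamma+1]$ by $s(0)=s_0$, by $s(\lambda)=s_k$ on $(\gamma_{k-1},\gamma_k]$, and by $s(\lambda)=s_{k^*}$ beyond $\gamma_{k^*}$. Its jumps satisfy $\|r_k\|\le C\omega$. By (B6), (B8) and (B9),

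$$\operatorname{dist}(s(\lambda),\mathcal S_\lambda)\le C\omega^\theta.$$

Take any partition $0=\lambda_0<\lambda_1<\cdots$ of this interval that contains all the levels. Set $y_0=Dx$ and $y_{i+1}=\Pi_{\mathcal S_{\lambda_{i+1}}}y_i$.

The point $s(\lambda_{i+1})$ is either $s(\lambda_i)$ or $T_{\lambda_i}s(\lambda_i)$, and $T_{\lambda_i}$ fixes $y_i$. Hence

$$\|s(\lambda_{i+1})-y_i\|\le\|s(\lambda_i)-y_i\|.$$

Also $\langle y-y_{i+1},y_{i+1}-y_i\rangle\ge0$ for every $y\in\mathcal S_{\lambda_{i+1}}$. Taking $y$ nearest to $s(\lambda_{i+1})$ and expanding the square gives

$$\|s(\lambda_{i+1})-y_{i+1}\|^2\le\|s(\lambda_i)-y_i\|^2+C\omega^\theta\|y_{i+1}-y_i\|.$$

Since $\|y_{i+1}-y_i\|\le d_H(\mathcal S_{\lambda_i},\mathcal S_{\lambda_{i+1}})$, Lemma 5 yields

$$\|s(\lambda_i)-y_i\|\le C\omega^{\theta/2}\quad\text{for all }i. \tag{B10}$$

Given two runs and a value $\lambda$, apply (B10) to a partition containing $\lambda$ and the levels of both runs. This shows that the step functions are uniformly Cauchy as $\omega\to0$. Their limit $\hat s_\lambda$ lies in $\mathcal S_\lambda$ and satisfies $\|s(\lambda)-\hat s_\lambda\|\le C\omega^{\theta/2}$. It is continuous because the jumps tend to zero.

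By (B10), $\hat s_\lambda$ is also the limit of the projection sequences under refinement. It is therefore constant for $\lambda\ge\lambda_{\max}$, and we extend it as a constant to all larger $\lambda$. Set $\hat z_\lambda=\hat s_\lambda-D\hat u_\lambda$. The $v$-component of $s(\lambda)$ is within $C\omega$ of $D\hat u_\lambda$, so (6) follows.

Finally, $\mathcal Z_\lambda$ lies in a translate of $\ker D^T$, so projection onto it ignores shifts in the range of $D$. The points $y_i-D\hat u_{\lambda_i}$ are thus the successive projections onto the sets $\mathcal Z_{\lambda_i}$, starting from $0$. This is the description of $\hat Z_\lambda$ given in Section 3. ∎

## C Proof of Theorem 2

Fix $1<q<\infty$ and $\beta\ge1$, so that $\theta<1$ and $\kappa\theta\le1$. We write the proof for $\rho=1$. For another fixed $\rho$, the rescaling in Section A changes only the constants.

The construction has a small parameter $m_0\le1/8$. Constants $C$ depend only on $(q,\beta,\rho)$, while constants $C'$ may also depend on $m_0$. Throughout, $\mu=1-\lambda$.

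### C.1 The Data Set

In this section, $|\cdot|$ also denotes the $\ell_{q^*}$ norm on $\mathbb R^2$. Let $b_1,b_2$ be the coordinate vectors if $q^*\ge2$, and the vectors $2^{-1/q^*}(1,\pm1)$ otherwise. Extend this by $b_{j+2}=b_j$, and write $[\cdot]_j$ for the $b_j$-coordinate. Each coordinate is at most the norm in absolute value, and

$$|ab_j+a'b_{j+1}|\le a+2^\kappa|a'|^\kappa\qquad(a\ge\tfrac12). \tag{C1}$$

For $q^*\ge2$, this follows from concavity of the $q^*$-th root. For $q^*<2$, the left side is at most $\sqrt{a^2+a'^2}$ by the power mean inequality.

**The fan.** Take vertices $0,\dots,\beta+1$, spokes $\sigma_j:0\to j$ for $1\le j\le\beta+1$, and rim edges $\tau_j:j+1\to j$ for $1\le j\le\beta$. Circulations are parametrized by $c_1,\dots,c_\beta\in\mathbb R^2$. They take the value $c_j-c_{j-1}$ on $\sigma_j$ and $-c_j$ on $\tau_j$, where $c_0=c_{\beta+1}=0$. Let $\mathsf n$ be the circulation with $c_\beta=b_{\beta+1}$ and all other $c_j=0$.

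For $j\le\beta$, give $\sigma_j$ and $\tau_j$ weight $1$ and reference flow $(2\lambda-1)b_j=(\lambda-\mu)b_j$. After a circulation is added, their capacity constraints read

$$|(\lambda-\mu)b_j+c_j-c_{j-1}|\le\lambda,\qquad|(\lambda-\mu)b_j-c_j|\le\lambda. \tag{C2}$$

For small $y\ge0$, set $a_\beta=y$, $a_{j-1}=2^{\kappa+1}a_j^\kappa$ for $j\ge2$, and $a_0=0$. The sequence $a_j$ is then nondecreasing. Let $\mathsf c_y$ be the circulation with

$$c_j(y)=a_jb_{j+1}+\tfrac12a_{j-1}b_j.$$

It satisfies $\|\mathsf c_y-y\mathsf n\|\le Cy^\kappa$.

For this circulation, both vectors in (C2) have $b_j$-coordinate $\lambda-\mu-a_{j-1}/2$, and their other coordinate has modulus at most $a_j$. For small $\mu\ge0$, (C1) shows that (C2) holds for $j\ge2$, and also for $j=1$ if $2^\kappa a_1^\kappa\le\mu$. Now $a_1^\kappa$ is a constant multiple of $y^{1/\theta}$. So there is $\phi=\phi(q,\beta)>0$ such that (C2) holds whenever $0\le y\le2\phi\mu^\theta$ and $\mu$ is small.

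**The last spoke.** Put

$$m_i=2^{-i}m_0,\qquad\lambda_0=1-m_0,\qquad y^\circ=\phi m_1^\theta,\qquad W=2/m_0.$$

Give $\sigma_{\beta+1}$ weight $W$ and the constant reference flow $f=\lambda_0Wb_{\beta+1}+c_\beta(y^\circ)$.

Call $(y,\mu)$ *admissible* if $0\le\mu\le m_0$, $0\le y\le2\phi\mu^\theta$, and either $y=y^\circ$ or $\mu\le m_1$. When $\mu\le m_1$ we have $\lambda W\ge\lambda_0W+1$. Hence, for small $m_0$, every admissible pair satisfies $|f-c_\beta(y)|\le\lambda W$. For each $\mu\in[0,m_0]$, at least one of $y=y^\circ$ and $y=0$ is admissible.

**The observations.** At a fan vertex $i$, the reference flow has divergence $A_i+\lambda F_i$, for vectors $A_i,F_i$ independent of $\lambda$. Place observation $i$ at $A_i$, and split $F_i$ into its components along $b_1$ and $b_2$. For each nonzero component $F$, add a leaf observation at $2F$. Join it to $i$ by an edge directed toward $i$, with weight $|F|$ and reference flow $\lambda F$.

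There is at least one leaf, because $F_{\beta+1}=2b_\beta$. The graph is connected, has cycle rank $\beta$, and has at most $3\beta+6$ vertices. Call the full reference flow $\bar z_\lambda$. Neither the graph nor the slope of $\bar z_\lambda$ depends on $m_0$.

The vector $x-D^T\bar z_\lambda$ vanishes on the fan and equals $(2-\lambda)F$ at a leaf. Since $F$ lies along an axis or a diagonal, $\langle F,F\rangle=|F|\,\|F\|_q$. Thus (2) shows that, for admissible $(y,\mu)$,

$$\hat u_\lambda=x-D^T\bar z_\lambda,\qquad\bar z_\lambda+\mathsf c_y\in\mathcal Z_\lambda. \tag{C3}$$

In particular, $D\hat u_1\ne0$.

Define the position of a flow by $y(z)=[f-z_{\sigma_{\beta+1}}]_{\beta+1}$, so that $y(\bar z_\lambda+\mathsf c_y)=y$.

**Lemma 6 (Shape of the Dual Solutions).** *Let $0\le\mu\le m_0$, $z\in\lambda\mathcal B$ and $\zeta=\|x-D^Tz-\hat u_\lambda\|\le1$. Then*

$$|y(z)|\le C(\mu+\zeta)^\theta,\qquad\|z-\bar z_\lambda-y(z)\mathsf n\|\le C(\mu+\zeta)^{\kappa\theta}.$$

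*Proof.* By (C3), $z-\bar z_\lambda$ is within $C\zeta$ of a circulation $(c_j)$. The capacities of $\sigma_j$ and $\tau_j$ give

$$|\lambda b_j\pm c_j|\le\lambda+\xi_j,\qquad\xi_j=\mu+C\zeta+|c_{j-1}|.$$

Taking coordinates gives $|[c_j]_j|\le\xi_j$. The midpoint of the two vectors has norm $\lambda$, so (B5) gives $|c_j|\le C\xi_j^{1/\kappa}$ when $\xi_j$ is bounded. By induction, $|c_j|\le C(\mu+\zeta)^{\kappa^{-j}}$.

Hence $c_1,\dots,c_{\beta-1}$ and $[c_\beta]_\beta$ all have size at most $C(\mu+\zeta)^{\kappa\theta}$. The remaining coordinate $[c_\beta]_{\beta+1}$ has size at most $C(\mu+\zeta)^\theta$ and is within $C\zeta$ of $y(z)$. ∎

### C.2 The CARP Iterates

*Proof of Theorem 2.* Let $\delta=t-1$, $\eta=\delta^\alpha$, $\mu_k=1-\gamma_k$ and $y_k=y(z_k)$. Note that $\delta=\eta^{3-2\theta}=o(\eta)$. Let $K$ be the last index with $\gamma_K\le1$.

By (A5), $\|D\hat u_\lambda\|$ is bounded away from zero on $[0,1]$. By (B4) and (B8), CARP therefore does not stop at or before $K$ when $\epsilon$ and $\delta$ are small. We also assume $\epsilon\le1/4$.

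**Step i: the dual variable moves slowly.** Up to index $K$, the derivation of (B8) applies with $h=\delta$. Reaching level $1/2$ takes at least $1/(4\delta)$ steps, so the first term of (B8) is then exponentially small in $1/\eta$. Thus $\Psi_k\le C'\eta$ for $\gamma_k\in[\frac12,1]$.

Suppose $\gamma_k\in[\frac34,1]$, and sum Lemma 2 over the preceding $\lceil\eta/\delta\rceil$ indices. This gives $\sum_l\|r_l\|^2\le C'\eta^2$, so one of these indices has $\|r_l\|^2\le C'\eta\delta$. By (B1), the squared residual grows by at most $C'\eta\delta$ from there to $k$. Since $\sqrt{\eta\delta}=\eta^{2-\theta}$, we obtain, using (B2),

$$\|r_k\|+|y_{k+1}-y_k|\le C'\eta^{2-\theta}\qquad(\tfrac34\le\gamma_k\le1). \tag{C4}$$

**Step ii: admissible positions trap the iterates.** Let $j\le k\le K$, and suppose $(y,\mu_l)$ is admissible for all $j\le l\le k$. We claim that

$$|y_k-y|\le C|y_j-y|+C\mu_j^{\kappa\theta}+C'\eta^{\kappa\theta}. \tag{C5}$$

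By (C3), the points $s_l^\dagger=D\hat u_{\gamma_l}+\bar z_{\gamma_l}+\mathsf c_y$ lie in $\mathcal S_{\gamma_l}$. They are affine in $\gamma_l$, with slope at most $C$. Nonexpansiveness of the projection and of each $T_{\gamma_l}$ gives

$$|y_k-y|\le C\|s_k-s_k^\dagger\|\le C\|s_j-s_j^\dagger\|+C\mu_j.$$

By (B4) and Lemma 6,

$$\|s_j-s_j^\dagger\|\le C'\eta+C|y_j-y|+C(\mu_j+C'\eta)^{\kappa\theta}+Cy^\kappa.$$

Since $y\le2\phi\mu_j^\theta$ and $\kappa\theta\le1$, this proves (C5).

**Step iii: the position stays of order $\mu^\theta$.** Fix $\nu>0$, to be chosen in Step iv, and choose $I$ with $\nu\eta\le m_I<2\nu\eta$. For $i\le I$, let $k_i$ be the first index with $\mu_{k_i}\le m_i$. For small $\delta$ we have $\mu_{k_i}\ge m_i-\delta\ge m_i/2$.

At the start, the capacity of the last spoke forces

$$y_{k_0}\ge[f]_{\beta+1}-\gamma_{k_0}W\ge y^\circ-W\delta.$$

Set $\phi_0=\phi$. Suppose that $i<I$, that $0\le\phi_i\le\phi$, and that $y_{k_i}\ge y-W\delta$ for $y=\phi_im_{i+1}^\theta$. We have just verified this for $i=0$. The pair $(y,\mu_l)$ is admissible for all $k_i\le l\le k_{i+1}$.

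If $y_{k_{i+1}}<y$, let $j$ be the first index in this range with $y_j<y$. Then $|y_j-y|\le C'\eta$, by the hypothesis if $j=k_i$ and by (C4) otherwise. Apply (C5) from this index. Whether or not $y_{k_{i+1}}<y$, we conclude that

$$y_{k_{i+1}}\ge\phi_{i+1}m_{i+1}^\theta,\qquad\phi_{i+1}:=\phi_i-m_{i+1}^{-\theta}\big(Cm_i^{\kappa\theta}+C'\eta^{\kappa\theta}\big),$$

with constants independent of $i$ and $\nu$. This continues the induction as long as $\phi_{i+1}\ge0$.

Summing the two geometric series, the total decrease in $\phi_i$ is at most

$$Cm_0^{(\kappa-1)\theta}+C'\nu^{-\theta}\eta^{(\kappa-1)\theta}.$$

Now fix $m_0$ so that the first term is at most $\phi/4$. This is possible because $C$ and $\phi$ do not depend on $m_0$, and it fixes the data set. For each $\nu$, the second term is at most $\phi/4$ when $\delta$ is small. The induction therefore reaches $I$, and

$$y_{k_I}\ge\tfrac12\phi(\nu\eta)^\theta.$$

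**Step iv: the iterates fall behind.** The remaining increments are at least $\delta/2$, so $K-k_I\le4\nu\eta/\delta$. By (C4),

$$|y_K-y_{k_I}|\le C'\nu\eta^{3-\theta}/\delta=C'\nu\eta^\theta.$$

Since $\theta<1$, we can fix $\nu$ with $C'\nu\le\phi\nu^\theta/4$. Then $y_K\ge\eta^\theta/C'$.

We have $\mu_K\le\delta=o(\eta)$. By Lemma 6, every element of $\mathcal Z_{\gamma_K}$ has position $O(\delta^\theta)$. Hence $\operatorname{dist}(z_K,\mathcal Z_{\gamma_K})\ge\eta^\theta/C'$, which is the dual lower bound.

Applied to $z_K$ itself, Lemma 6 gives $\|g_K-\hat u_{\gamma_K}\|\ge\eta/C'$. Since $\|r_K\|=o(\eta)$, the iterate $u=u_{K+1}=g_K-D^Tr_K$ satisfies

$$\|u-\hat u_{\gamma_K}\|\ge\eta/C'. \tag{C6}$$

**Step v: no other point of the path is much closer.** The function

$$\Lambda(u')=\frac{\langle x-u',u'\rangle}{P(Du')}$$

is Lipschitz near $\hat u_1$. By (2), $\Lambda(\hat u_\lambda)=\lambda$ whenever $D\hat u_\lambda\ne0$. By (A1),

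$$\langle x-u,u\rangle=\langle z_K+r_K,v_K+r_K\rangle=\gamma_KP(Du)+o(\eta).$$

Thus $\Lambda(u)=\gamma_K+o(\eta)$.

Let $\hat u_\lambda$ be a point of the path nearest to $u$, at distance $d$. Both points tend to $\hat u_1$, so $|\lambda-\gamma_K|\le C'd+o(\eta)$. By (A3), $\|u-\hat u_{\gamma_K}\|\le C'd+o(\eta)$. With (C6), this gives $d\ge\eta/C'$, which is the Hausdorff lower bound.

**The case $\theta=1$.** On any instance, $\|\hat u_\lambda\|$ decreases continuously from $\|x\|$ to $\|\bar x\|<\|x\|$. Fix a nondegenerate compact interval $J$ strictly between these values. Every point of $J$ is within $d_H$ of some $\|u_k\|$, where $d_H$ is the primal Hausdorff error. By (4), for small $\omega$, such an index has $\gamma_k$ in a fixed compact subset of $(0,\infty)$. There are only $O(1/\delta)$ such indices, so $d_H$ is at least a constant multiple of $\delta$. ∎

## D Proof of Theorem 3

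We use the units of Section A, but constants are now independent of $\rho\ge1$. In these units,

$$L\le C\rho,\qquad R\le C\rho^{-1/2},\qquad\sigma_{\min}\ge\sqrt\rho/C,$$

and the Lipschitz constant $\|D\|R$ in (A3) does not depend on $\rho$. Put $\delta=t-1$ and $\omega'=\epsilon+\rho\delta+\rho^{-1}$.

First let $K\ge1$ satisfy $\gamma_{K-1}<\lambda_{\max}$. Then $\gamma_K\le C$, and the increments between indices $1$ and $K$ are at most $h=\lambda_{\max}\delta$. Fix $\hat s\in\mathcal S_{\gamma_K}$ and put $d_k=\|s_k-\hat s\|$.

For $k\le K$, the dual components of $s_k$ and $\hat s$ both lie in $\gamma_K\mathcal B$. Hence

$$\|v_k-D\hat u_{\gamma_K}\|^2\ge\tfrac12d_k^2-4R^2\gamma_K^2.$$

With $\chi=1-1/(4L)$, Lemma 1 gives

$$d_{k+1}^2\le\chi d_k^2+\frac{2R^2\gamma_K^2}L+2LR^2(K-k)^2h^2\qquad(1\le k<K).$$

By (A6), $d_1\le LR(\epsilon+(K-1)h)$. Unroll the recursion, using

$$\sum_{m\ge1}\chi^{m-1}=4L,\qquad\sum_{m\ge1}m^2\chi^{m-1}\le2(4L)^3,\qquad\sup_{m\ge0}m^2\chi^m\le CL^2.$$

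The result is

$$\operatorname{dist}(s_K,\mathcal S_{\gamma_K})\le d_K\le CR(L\epsilon+\gamma_K+L^2h)\le C\sqrt\rho\,\omega'.$$

Once the level has reached $\lambda_{\max}$, this distance cannot increase, because $T_\gamma$ is nonexpansive and the sets $\mathcal S_\gamma$ grow. So $\operatorname{dist}(s_k,\mathcal S_{\gamma_k})\le C\sqrt\rho\,\omega'$ for every $k$.

Compare $s_k$ with its nearest point in $\mathcal S_{\gamma_k}$. The levels are equal, so (A2) gives $\langle\Delta v,\Delta z\rangle\ge0$. Both $\|\Delta v\|$ and $\|\Delta v-\Delta z\|$ are therefore at most $\|\Delta s\|$. It follows that

$$\|u_{k+1}-\hat u_{\gamma_k}\|=\|(I+D^TD)^{-1}D^T(\Delta v-\Delta z)\|\le\|\Delta s\|/\sigma_{\min}\le C\omega'.$$

Between consecutive levels the exact path moves by at most $C(\epsilon+\delta)$, by (A3) and its constancy beyond $\lambda_{\max}$. This proves the pointwise bound, and shows that every $\hat u_\lambda$ with $\lambda\le\gamma_{k^*}$ is within $C\omega'$ of an iterate.

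At termination, $\|D\hat u_{\gamma_{k^*}}\|=\|\Delta v\|\le C\sqrt\rho\,\omega'$. By (A5), the rest of the path has diameter at most $C\omega'$, which completes the Hausdorff bound. ∎
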